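# A Minimum-Entropy Law for Decentralized Uncoded Caching in SIC-Enabled Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the uncoded caching design of Jiang and Cui, each base station (BS) stores a random one of $m$ equal subfiles, and a user collects subfiles from its $M$ nearest BSs by successive interference cancelation (SIC). We study how far this design can be improved when the BSs independently store arbitrary random subsets of a divisible file.

Our main result concerns the small file size limit, with each BS holding at most a fraction $s$ of the file. For every real $s\in(0,1)$, the least failure probability is $(e^{H^*(s)}+o(1))(1-s)^M$ as $M\to\infty$. Here $H^*(s)$ is the least entropy of a partition of the file that admits a random selection of parts with total size $s$ and all inclusion probabilities equal to $s$. Equal subfiles are known to be optimal when $1/s$ is an integer. For every other $s$, the design of Jiang and Cui loses a factor exponential in $M$. We construct a multiscale design whose failure probability in this limit is within a factor $37$ of the optimum for all $s$ and $M$.

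We also prove a converse for every file size that allows the stored amount to be random. It implies that, with unlimited distance-ordered SIC and normalized file size $R\to0$, the best decentralized uncoded design performs as random linear network coding does at file size $R\ln^2(1/R)$.

## I. Introduction

Splitting files across BS caches lets a user reach more content than a single cache can hold. In [2], the authors compare coded and uncoded storage of file parts at caches scattered in the plane. In [3] and [4], the authors combine partitioned storage with an SIC receiver. In [5], the authors instead store entire files at random.

In [1], Jiang and Cui propose two designs for a Poisson network: one based on random linear network coding (RLNC), and one uncoded (UC). Both assign each cached file a unit fraction $1/m$ of storage, and RLNC is shown to perform better. Note that this comparison involves one particular uncoded placement. It leaves open whether unequal or overlapping subfiles can do better, and how much of the coding gain survives against the best of them.

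The analysis of SIC is complicated by the dependence between decoding stages. In [6], the authors derive bounds for decoding in order of received power. In [1] and [7], the authors decode in order of distance and approximate the stages as independent. We do not use this approximation.

Recovering an uncoded file is a coupon collector's problem [8] in which each draw is a set. In [9], the authors obtain asymptotic bounds on the covering time for general distributions of draws. The closest earlier work is that of Zderzhikov and Shabanov [10, Theorems 5.1 and 5.4]. They show that if the size of a draw divides the number of coupons, then drawing a uniform block of a partition maximizes the covering probability after any number of draws. In caching terms, the UC placement is optimal when each BS holds a fixed fraction $1/m$ of the file. Note that this theorem addresses neither other fractions nor constraints on average storage.

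This paper treats both cases. The contributions are as follows.

- First, we bound the successful transmission probability of every decentralized uncoded design under the transmission rule of [1]. The bound is attained whenever the packet size is a unit fraction of the file, for any average storage. It extends the above result of [10], and follows from a counting inequality that needs no independence between caches.
- Then, for unlimited SIC capability and $R\to0$, we show that the gain of RLNC over the best such design is a factor $\ln^2(1/R)$ in file size.
- Next, for a fixed storage fraction $s$ in the small file size limit, we construct a multiscale design. It is within a factor $37$ of the least failure probability for all $s$ and $M$. The factor tends to one, uniformly in $M$, as $s\to0$ or $s\to1$.
- Finally, in the same setting, we determine the least failure probability up to a factor $1+o(1)$ as $M\to\infty$, for every real $s$. This is our main result. The constant is given by a minimum-entropy problem, which we solve when $2/\min\{s,1-s\}$ is an integer.

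## II. System Model and Performance Metric

### A. Network Model

We use the network of [1]. The BSs form a homogeneous Poisson point process of density $\lambda_b$ in the plane. Their distances from the user are $d_1\le d_2\le\cdots$. All BSs transmit with the same power, the path loss exponent is $\alpha>2$, the fading coefficients $h_i$ are i.i.d. $\mathcal{CN}(0,1)$, and noise is neglected.

There are $N$ files of $S$ bits, requested with probabilities $a_1\ge\cdots\ge a_N>0$. The cache size is $K<N$ files. With bandwidth $W$ and slot length $T$, the normalized file size is $R\triangleq S\ln2/(WT)$.

### B. Caching Designs

We identify each file with $[0,1)$ and ignore rounding to whole bits. Subsets of a file are finite unions of half-open intervals, and $|C|$ denotes length.

A *decentralized uncoded design* assigns to each cached file $n$ a packet size $s_n\in(0,1]$ and a finitely supported distribution $\mu_n$ on sets $C$ with $|C|\le s_n$. Each BS stores a set drawn from $\mu_n$, independently of the other BSs and of the channel. The average storage is $p_n\triangleq\mathbb E|C|$. For an uncached file, $s_n=p_n=0$.

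We consider the *average storage constraint* $\sum_np_n\le K$ and the stronger *fixed storage constraint* $\sum_ns_n\le K$. The latter is the constraint of [1].

The UC design has $s_n=1/m$, with $\mu_n$ uniform on $m$ disjoint subfiles. The RLNC design also has $s_n=1/m$, but stores coded packets, any $m$ of which are assumed to recover the file.

### C. File Transmission and Reception

When file $n$ is requested, each of the $M$ nearest BSs sends its stored bits of that file in a packet of $s_nS$ bits, padded if necessary. The user decodes in order of distance. Stage $i$ has

$$\mathrm{SIR}_i=\frac{d_i^{-\alpha}|h_i|^2}{I_i},\qquad I_i\triangleq\sum_{j>i}d_j^{-\alpha}|h_j|^2 .$$

The number $D(s_n)$ of decoded packets is the largest $t\le M$ such that $\mathrm{SIR}_i>e^{s_nR}-1$ for all $i\le t$. It is independent of the stored sets. The SIC capability $M$ is finite except in Section III-B.

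### D. Performance Metric

Let $P_t(\mu)$ be the probability that $t$ independent draws from $\mu$ cover $[0,1)$. The successful transmission probability is

$$q=\sum_na_nq_n,\qquad q_n=\mathbb E\,P_{D(s_n)}(\mu_n),$$

with $q_n=0$ for uncached files.

As $R\to0$, we have $q_n\to P_M(\mu_n)$. Hence, in the small file size limit, the least failure probability of a file with fixed storage fraction $s$ is

$$F^*(s,M)\triangleq\inf\{1-P_M(\mu):\ |C|\le s\text{ under }\mu\}.$$

## III. Performance Analysis and Optimization under Average Storage

We first give a converse for every file size, and then use it to find the gain of coding for small files.

### A. General File Size Regime

**Lemma 1 (Number of Covers).** Let $m\ge1$ and $0\le\rho\le B$ be integers, and let $X$ have length $ms$. Let $C_1,\dots,C_B\subseteq X$ satisfy $|C_i|\le s$ and $\sum_i|C_i|\le\rho s$. Let $r_1,\dots,r_m$ be integers, as equal as possible, with sum $\rho$. Then the number of $t$-element index sets whose members cover $X$ is at most the coefficient of $z^t$ in

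$$(1+z)^{B-\rho}\prod_{j=1}^m\big((1+z)^{r_j}-1\big).$$

*Proof:* See Appendix A. ∎

Equality holds when $X$ is cut into $m$ equal blocks, block $j$ is repeated $r_j$ times, and the other sets are empty. Thus equal subfiles remain optimal for finitely many jointly planned caches, provided that the user reaches a uniformly random subset of them.

Applied to closed neighborhoods, Lemma 1 also shows that disjoint cliques maximize the number of dominating sets of *each size* among $d$-regular graphs of a given order divisible by $d+1$. The corresponding inequality for the values of the generating polynomial is [11, Corollary 11].

For $mp\le1$, define

$$V_t(m,p)\triangleq\sum_{j=0}^m(-1)^j\binom mj(1-jp)^t .$$

This is the probability that $m$ mutually exclusive outcomes, each of probability $p$, all occur in $t$ trials. Multinomial counts are negatively associated [12], so

$$V_t(m,p)\le\big(1-(1-p)^t\big)^m.\tag{1}$$

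**Theorem 1 (Converse in General File Size Regime).** Let $0\le p\le s\le1$ with $s>0$. If $|C|\le s$ and $\mathbb E|C|\le p$ under $\mu$, then

$$P_t(\mu)\le V_t(\lfloor1/s\rfloor,p)\quad\text{for all }t.\tag{2}$$

Consequently, $q_n\le\mathbb E\,V_{D(s_n)}(\lfloor1/s_n\rfloor,p_n)$. For $s=1/m$, equality in (2) is attained by storing one of $m$ equal subfiles, each with probability $p$, and storing nothing otherwise.

*Proof:* See Appendix A. ∎

The case $p=s=1/m$ is the result of [10]. Theorem 1 shows that, for unit-fraction packet sizes, the choice of $\mu_n$ reduces to the choice of two numbers $(m,p)$. The optimal family contains both random caching of entire files ($m=1$) and the UC design ($mp=1$).

### B. Small File Size Regime

We now remove the cap $M$, so that delivery succeeds if some finite number of successively decoded packets recovers the file. Define

$$\Psi(x)\triangleq\max\Big\{\sum_na_n\exp\Big(-\frac{x}{(\alpha-2)p_n}\Big):\ 0\le p_n\le1,\ \sum_np_n\le K\Big\},$$

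where a term with $p_n=0$ is zero. Let $q^{c*}$ be the supremum of $q$ over RLNC designs. Let $q^{u*}$ be its supremum over all decentralized uncoded designs under the average storage constraint.

**Theorem 2 (Coding Gain with Unlimited SIC).** Fix $\alpha>2$ and let $M=\infty$. As $R\to0$,

$$q^{c*}=\Psi(R)+o(1),\qquad q^{u*}=\Psi\big(R\ln^2(1/R)\big)+o(1),$$

uniformly in $N$, $K$ and $(a_n)$. The UC design attains $q^{u*}-o(1)$.

*Proof:* See Appendix B. ∎

For example, take equally popular files and $K/N\sim R\ln(1/R)$. Then $q^{c*}\to1$, whereas $q^{u*}\to0$ because $e^{-y}\le1/y$. No choice of subfiles, packet sizes or random storage amounts closes this gap.

The error in Theorem 2 is additive. The next section measures the failure probability multiplicatively, and on that scale the UC design can be improved greatly.

## IV. Performance Analysis and Optimization under Fixed Storage

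This section studies $F^*(s,M)$, first for every $M$ and then for large $M$. Throughout, $s\in(0,1)$ and

$$k\triangleq\frac1{\min\{s,1-s\}},\qquad m\triangleq\lfloor k\rfloor\ge2 .$$

### A. General SIC Capability Regime

A good design stores every bit with probability close to $s$, which calls for fine subfiles. However, every additional subfile is another way to fail. We resolve this conflict with subfiles of geometrically decreasing length. The short ones are stored slightly more often, which costs little space and makes their failure probabilities summable.

**Lemma 2 (Multiscale Rounding).** Let $r\ge2$ be an integer, let $0<\epsilon\le1/4$, and let $L=\lceil\log_2(1/\epsilon)\rceil$. Cut $[0,1)$ into $r$ intervals of length $2^{-j}/r$ at each level $j=1,\dots,L$, and one last interval of length $2^{-L}$. Suppose that

$$\sigma-2\epsilon\ge1/r,\qquad\sigma+(L-3)\epsilon\le1-1/r .$$

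Then there is a random union $U$ of these intervals such that:

1. $|U|\le\sigma$ always;
2. $U$ always contains the last interval;
3. $U$ contains each level-$j$ interval with probability $\sigma+(j-3)\epsilon$.

*Proof:* See Appendix C. ∎

The proof uses one common random offset, as in systematic sampling [13] and its use for caching in [5].

The *multiscale design* is defined as follows. Let $\kappa=k-m+2\in[2,3)$. Cut the file into $m-2$ blocks of length $1/k$ and a remainder of length $\kappa/k$. Each BS picks one of these pieces with probability equal to its length.

- If $s\le1/2$, set $\sigma=1/\kappa$. A BS that picks a block stores that block. A BS that picks the remainder stores a copy of $U$ scaled into the remainder.
- If $s>1/2$, set $\sigma=1-1/\kappa$. A BS that picks a block stores everything except that block. A BS that picks the remainder stores all blocks and a scaled copy of $U$.

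To specify $U$, let $\epsilon=(1-s)k\ln2/(\kappa M)$. If $\epsilon\le1/36$, take $U$ from Lemma 2 with $r=4$. Otherwise, let $c/b$ be the largest fraction not exceeding $\sigma$ with $b\le7$, and let $U$ consist of $c$ out of $b$ equal intervals, chosen uniformly. In every case, each BS stores at most $s$.

**Theorem 3 (Performance of Multiscale Design).** Let $\underline F=1-V_M(m,s)$ if $s\le1/2$, and $\underline F=(1-s)^{M-1}$ if $s>1/2$. For every $M\ge1$, the multiscale design $\mu$ uses at most $m+4\log_2M+12$ subfiles. Its failure probability $F=1-P_M(\mu)$ satisfies $F\le(m+40)(1-s)^M$ and

$$\underline F\le F^*(s,M)\le F\le\Big(1+\frac{42(1+\ln m)}{m}\Big)\underline F\le37\,\underline F .$$

*Proof:* See Appendix D. ∎

To compare with [1], fix a library for which $N/K$ is not an integer, and consider the small file size limit. The UC design gives some file storage at most $1/\lceil N/K\rceil$, so its failure probability is at least $a_N(1-1/\lceil N/K\rceil)^M$. The multiscale design with $s_n=K/N$ achieves $O((1-K/N)^M)$, which is exponentially smaller. By Theorem 1, this order is optimal.

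**Remark 1 (Role of Fixed Storage).** Storing the entire file with probability $s$ gives failure probability $(1-s)^M$ in the same limit. That design uses packets of the full size $S$ and meets the per-file budget only on average. The ratio $F^*(s,M)/(1-s)^M$ is therefore the price of having every BS store and send at most $sS$ bits of the file.

### B. Large SIC Capability Regime

We now determine the limit of this ratio.

**Definition 1.** A finite or countable probability vector $\mathbf w$ with positive entries is *$s$-balanced* if there are $\{0,1\}$-valued random variables $\xi_j$ such that

$$\mathbb E\xi_j=s\ \text{ for all }j,\qquad\sum_jw_j\xi_j=s\ \text{ almost surely}.$$

Let $H(\mathbf w)=\sum_jw_j\ln(1/w_j)$, and let $H^*(s)$ be the infimum of $H(\mathbf w)$ over $s$-balanced vectors.

**Theorem 4 (Minimum-Entropy Law).** For every real $s\in(0,1)$, the infimum $H^*(s)$ is finite and attained, and

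$$\lim_{M\to\infty}\frac{F^*(s,M)}{(1-s)^M}=e^{H^*(s)} .$$

*Proof:* See Appendix E. ∎

**Lemma 3 (Value of the Constant).** We have $H^*(s)=H^*(1-s)$. Let $\theta=k-m$. If $\theta=0$, then $e^{H^*(s)}=k$. If $\theta>0$, then

$$k+\ln2<k\,2^{\min\{1+\theta,\,2-\theta\}/k}\le e^{H^*(s)}\le m+40 .$$

If $\theta=1/2$, then $e^{H^*(s)}=k\,2^{3/(2k)}$.

*Proof:* See Appendix F. ∎

Theorem 4 identifies the effective number of subfiles as the exponential of the entropy of their lengths. By Lemma 3, this number is discontinuous at every unit fraction: a noninteger $k$ costs between $\ln2$ and $40$ extra effective subfiles, however close $k$ is to an integer.

**Remark 2 (Necessity of Many Subfiles).** For irrational $s$, any bound on the number of subfiles causes an exponential loss. To see this, view the incidence matrix of stored sets and subfiles as a zero-sum game. Its value $v$ is rational and lies in a finite set determined by the bound. Using the subfile lengths as a mixed strategy gives $v\le s$, so $v\le s'$ for a fixed $s'<s$. Some subfile is stored with probability at most $v$, so the failure probability is at least $(1-s')^M$.

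## V. Numerical Results

Take $s=2/5$, the equal share for the example $N=5$, $K=2$ of [1]. Within this budget, the largest allocation available to the UC design is $1/3$. Its failure probability in the small file size limit is $3(2/3)^M-3(1/3)^M$.

A minimum-entropy partition is $(2,1,1,1)/5$. Store the long subfile with probability $2/5$, and each pair of short subfiles with probability $1/5$. The file is recovered exactly when the long subfile and two different pairs appear. Hence the failure probability is $4(3/5)^M-2(2/5)^M-3(1/5)^M$. The table evaluates these formulas.

| $M$ | UC design | Four unequal subfiles | Lower bound $\underline F$ |
|---|---|---|---|
| 5 | $0.383$ | $0.290$ | $0.155$ |
| 10 | $5.20\times10^{-2}$ | $2.40\times10^{-2}$ | $1.21\times10^{-2}$ |
| 20 | $9.02\times10^{-4}$ | $1.46\times10^{-4}$ | $7.31\times10^{-5}$ |
| 40 | $2.71\times10^{-7}$ | $5.35\times10^{-9}$ | $2.67\times10^{-9}$ |

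By Theorem 4 and Lemma 3, the best possible leading constant is $\frac52\,2^{3/5}\approx3.789$ in place of $4$. It is reached by changing the four selection probabilities by $O(1/M)$.

## VI. Conclusion

For decentralized uncoded caching with a fixed storage fraction, we determined the asymptotically least failure probability in the small file size limit, and constructed a design within an absolute factor of it for every SIC capability. With unlimited distance-ordered SIC and $R\to0$, we showed that RLNC keeps a factor $\ln^2(1/R)$ advantage in file size over every decentralized uncoded design. We have not found a closed form for $H^*(s)$ in general, nor the exact value of $F^*(s,M)$ at finite $M$ for noninteger $k$.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Lemma 1.* Write $u=1+z$ and $G_{m,\rho}=\prod_j(u^{r_j}-1)$. Let $\preceq$ denote coefficientwise inequality in $z$, and let $A(z)$ count the covering index sets by size.

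Choose a point $x\in X$ that lies in the least number $r$ of sets, and relabel these sets as $C_1,\dots,C_r$. Averaging gives $r\le\rho/m$. Every cover contains one of the indices $1,\dots,r$. For $m=1$, this gives $A\preceq u^B-u^{B-r}\preceq u^B-u^{B-\rho}$, as required.

For $m\ge2$, classify the covers by their least index $i\le r$. Choose $X_i\subseteq X\setminus C_i$ of length $(m-1)s$. The discarded set $X\setminus X_i$ has length $s$, and each of its points lies in at least $r$ sets. Hence

$$\sum_l|C_l\cap X_i|\le(\rho-r)s .$$

The other members of the cover have indices above $i$ and cover $X_i$. Since $B-i\ge\rho-r$, induction on $m$ yields

$$A\preceq\sum_{i=1}^rz\,u^{B-i-(\rho-r)}G_{m-1,\rho-r}=u^{B-\rho}(u^r-1)\,G_{m-1,\rho-r}.$$

The right side has the claimed form, except that its $m$ exponents, which sum to $\rho$, need not be as equal as possible. For integers $0\le a\le b-2$,

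$$(u^{a+1}-1)(u^{b-1}-1)-(u^a-1)(u^b-1)=z\,(u^{b-1}-u^a)\succeq0 .$$

All other factors have nonnegative coefficients. Thus equalizing the exponents decreases no coefficient, which proves the lemma.

*Theorem 1.* Let $m=\lfloor1/s\rfloor$. Let $X$ be a set of length $ms$ on which $\Pr[x\in C]$ takes its lowest values. Then $\mathbb E|C\cap X|\le msp$.

Form a list with $\lfloor B\mu(C)\rfloor$ copies of $C\cap X$ for each $C$, and pad it to length $B$ with empty sets. Lemma 1 applies with $\rho=\lceil Bmp\rceil\le B$. Its bound counts the $t$-element sets that meet each of $m$ disjoint groups of size $Bp+O(1)$.

Divide by $\binom Bt$ and let $B\to\infty$. Sampling without replacement converges to independent sampling, so $t$ draws cover $X$ with probability at most $V_t(m,p)$. This proves (2). The bound on $q_n$ follows by conditioning on $D(s_n)$. The equality case is the definition of $V_t$. ∎

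## Appendix B: Proof of Theorem 2

*Step 1: The number of decoded packets.* By the strong law of large numbers, $\pi\lambda_bd_j^2/j\to1$ and $j^{-1}\sum_{i\le j}|h_i|^2\to1$ almost surely. Summation by parts gives

$$\sum_{i>j}i^{-\alpha/2}|h_i|^2\sim c\,j^{1-\alpha/2},\qquad c=\frac2{\alpha-2}.$$

Hence $d_j^\alpha I_j/(cj)\to1$ almost surely.

Fix $\epsilon\in(0,1)$. Choose $j_0$ so that, with probability at least $1-\epsilon$, this ratio lies within $\epsilon$ of $1$ for all $j>j_0$. Let the threshold $\gamma=e^{sR}-1$ tend to zero. The first $j_0$ stages then succeed with probability tending to one.

On the event just described, success of stages $j_0+1,\dots,t$ lies between the two events

$$\{|h_j|^2>(1\pm\epsilon)c\gamma j\ \text{ for all }j_0<j\le t\}.$$

These have probabilities $\exp\big(-(1\pm\epsilon)c\gamma\sum_{j_0<j\le t}j\big)$. Since $\epsilon$ is arbitrary, $\Pr[\sqrt{sR}\,D(s)\ge y]\to e^{-cy^2/2}$. The convergence is uniform in $y$, because the limit law is continuous. It is uniform in $s$, because $D(s)$ depends on $s$ and $R$ only through $sR\le R$.

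Let $\tau$ be the number of packets needed to recover a file. It is independent of $D(s)$. Thus, uniformly over designs, the file is delivered with probability

$$\mathbb E\exp\Big(-\frac{sR\tau^2}{\alpha-2}\Big)+o(1),\tag{3}$$

where $\tau=\infty$ contributes zero.

*Step 2: RLNC.* Here $\tau=1/s$, so (3) equals $\exp(-R/((\alpha-2)s))+o(1)$. Rounding any $p>0$ down to $s=1/\lceil1/p\rceil$ changes this exponential by at most $R/(\alpha-2)$. Summing over files gives $q^{c*}=\Psi(R)+o(1)$.

*Step 3: Uncoded designs.* Let $\ell=\ln(1/R)$. Fix $x\in(0,\infty)$ and put $p=R\ell^2/x$, so that $\ln(1/p)\sim\ell$. Consider any design for one file with packet size $s$ and average storage at most $p$. With $p'=\min\{p,s\}$ and $m=\lfloor1/s\rfloor$, (1) and (2) give

$$\Pr[\tau\le t]\le\min\big\{tp,\ \exp(-m(1-p')^t)\big\}.$$

Fix $\epsilon\in(0,1)$ and consider two cases.

(i) If $s\le p\ell^3$, then $\ln m\ge(1-o(1))\ell$. Hence $\tau\ge(1-\epsilon)\ell/p'$ with probability $1-o(1)$. Since $s/p'^2\ge1/p$, this implies $sR\tau^2\ge(1-\epsilon)^2x$.

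(ii) If $s>p\ell^3$, then $\tau\ge\epsilon/p$ with probability at least $1-\epsilon$. This implies $sR\tau^2\ge\epsilon^2x\ell\to\infty$.

Since $\epsilon$ is arbitrary, (3) shows that the best success probability is at most $e^{-x/(\alpha-2)}+o(1)$.

For the UC design with $m=\lceil1/p\rceil$, the classical coupon collector theorem [8] states that $\tau/(m\ln m)\to1$ in probability. Hence $R\tau^2/m\to x$, and the bound is attained.

The best success probability with storage at most $R\ell^2/x$ is nonincreasing in $x$, both over all uncoded designs and over UC designs. The common limit decreases continuously from $1$ to $0$. The convergence is therefore uniform in $x$, and hence in $p\in[0,1]$. Averaging with weights $a_n$ and maximizing over $(p_n)$ completes the proof. ∎

## Appendix C: Proof of Lemma 2

Put $\pi_j=\sigma+(j-3)\epsilon$, so that $1\le r\pi_j\le r-1$. Define $y_0=0$ and $y_j=2y_{j-1}+r\pi_j$. Draw $\omega$ uniformly from $[0,1)$ and set

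$$n_j=\lfloor y_j+\omega\rfloor-2\lfloor y_{j-1}+\omega\rfloor .$$

Since $\mathbb E\lfloor y+\omega\rfloor=y$, we have $\mathbb En_j=r\pi_j$. If $\phi$ is the fractional part of $y_{j-1}+\omega$, then $n_j=\lfloor r\pi_j+2\phi-\omega\rfloor$. The argument of this floor lies in $(0,r+1)$, so $0\le n_j\le r$.

Let $U$ contain the last interval and $n_j$ uniformly chosen intervals of each level $j$. The inclusion probabilities are as claimed. The level lengths telescope:

$$\sum_{j\le L}\frac{n_j2^{-j}}r=\frac{2^{-L}\lfloor y_L+\omega\rfloor}r\le\sum_{j\le L}2^{-j}\pi_j+\frac{2^{-L}}r .$$

Moreover, $\sum_{j\le L}2^{-j}(j-3)=-1-(L-1)2^{-L}\le-1$. Therefore

$$|U|\le\sigma(1-2^{-L})-\epsilon+2^{-L}/r+2^{-L}\le\sigma,$$

because $\sigma\ge1/r$ and $2^{-L}\le\epsilon$. ∎

## Appendix D: Proof of Theorem 3

*Step 1: Lower bound.* For $s\le1/2$, apply Theorem 1. For $s>1/2$, enlarge every stored set to length exactly $s$. The uncovered length is then at most $1-s$. Its mean is $\int_0^1\Pr[x\notin C]^M\,dx\ge(1-s)^M$, by Jensen's inequality. Hence it is positive with probability at least $(1-s)^{M-1}$.

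*Step 2: The remainder.* The design has $\sigma\in[1/3,2/3]$. We claim that the intervals $I$ used to form $U$ satisfy

$$\sum_I2^{(\sigma-\Pr[I\subseteq U])/\epsilon}\le42.\tag{4}$$

Suppose that $\epsilon\le1/36$. Then $L\ge6$ and $\sigma-2\epsilon\ge1/4$. Also $(L-3)\epsilon\le1/12$: this is immediate for $L=6$, and follows from $\epsilon<2^{1-L}$ for $L\ge7$. So Lemma 2 applies, and the sum is at most $4\sum_{j\le L}2^{3-j}+2^{3-L}\le32$.

Suppose that $\epsilon>1/36$. Consecutive members of $\frac13,\frac25,\frac37,\frac12,\frac47,\frac35,\frac23$ differ by at most $1/14$. So the sum is at most $7\cdot2^{36/14}<42$. This proves (4).

The design has $m+4L-1$ subfiles in the first case and at most $m+5$ in the second. Since $1/\epsilon\le3M/\ln2$, the stated count follows.

Let $z=(1-s)^M$. For both ranges of $s$, an interval with $\Pr[I\subseteq U]=\sigma+y$ is absent from a given BS with probability $1-s-\kappa y/k$. By the choice of $\epsilon$, it is absent from all $M$ BSs with probability at most $z\,2^{-y/\epsilon}$. By (4), the remainder is incomplete with probability at most $42z$.

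*Step 3: Comparison.* Each of the $m-2$ blocks is missed with probability $z$, so $F\le(m+40)z$. If $s>1/2$, then $\underline F=kz\ge mz$, and $F/\underline F\le1+40/m$.

If $s\le1/2$, then $F\le1-V_M(m-2,s)+42z\le\underline F+42z$. By (1), $\underline F\ge1-e^{-mz}$. When $mz\le\ln m$, the inequality $y/(1-e^{-y})\le1+y$ gives $z/\underline F\le(1+\ln m)/m$. When $mz>\ln m$, we have $\underline F\ge1-1/m$, so $F/\underline F\le1+2/m$.

Finally, $1+42(1+\ln m)/m$ is decreasing in $m$ and is less than $37$ at $m=2$. ∎

## Appendix E: Proof of Theorem 4

*Step 1: A compactness fact.* Consider probability vectors $\mathbf w^{(i)}$ on the positive integers and random binary sequences $\boldsymbol\xi^{(i)}$ such that:

- (a) $\lim_{J\to\infty}\limsup_i\sum_{j\ge J}w_j^{(i)}=0$;
- (b) $\liminf_i\mathbb E\xi_j^{(i)}\ge s$ for every $j$;
- (c) $\mathbb E\big(\sum_jw_j^{(i)}\xi_j^{(i)}-s\big)^+\to0$.

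Along a subsequence, $\mathbf w^{(i)}\to\mathbf w$ coordinatewise, and $\boldsymbol\xi^{(i)}\to\boldsymbol\xi$ in distribution on the compact space of binary sequences. By (a), $\sum_jw_j=1$. By (b), $\mathbb E\xi_j\ge s$. By (c), applied to finite partial sums, $\sum_jw_j\xi_j\le s$ almost surely.

Taking expectations forces $\sum_jw_j\xi_j=s$ almost surely, and $\mathbb E\xi_j=s$ whenever $w_j>0$. Thus $\mathbf w$ is $s$-balanced after its zero entries are deleted. When applying this fact, we extend finite vectors by $w_j=0$ and $\xi_j=1$.

*Step 2: Converse.* Let $\Lambda=\liminf_MF^*(s,M)/(1-s)^M$, which is finite by Theorem 3. Along a sequence $M\to\infty$, choose designs whose failure probabilities $F$ satisfy $F/(1-s)^M\to\Lambda$. We suppress the dependence on $M$.

Let $\bar p(x)=\Pr[x\notin C]$, and let $\Delta(x,y)$ be the probability that $C$ contains exactly one of $x$ and $y$. Build clusters $X_1,X_2,\dots$ as follows. Choose $x_j$ to maximize $\bar p$ among the unassigned points. Let $X_j$ consist of the unassigned points $y$ with $\Delta(x_j,y)\le M^{-1/2}$. The process terminates because the design has finite support. Put

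$$w_j=|X_j|,\qquad\xi_j=\mathbf 1[x_j\in C],\qquad z_j=\Big(\frac{\bar p(x_j)}{1-s}\Big)^M,$$

with $z_j=0$ after the last cluster. The sequence $z_j$ is nonincreasing.

For $i<j$,

$$\Pr[x_i\notin C,\ x_j\notin C]=\frac{\bar p(x_i)+\bar p(x_j)-\Delta(x_i,x_j)}2\le\bar p(x_i)\Big(1-\frac1{2\sqrt M}\Big).$$

Since $\bar p(x_i)^M\le F$, both points are missed by all $M$ BSs with probability at most $Fe^{-\sqrt M/2}$. Fix $J\ge2$. Bonferroni's inequality gives

$$Z\triangleq\sum_{j\le J}z_j\le\frac{F\,\big(1+J^2e^{-\sqrt M/2}\big)}{(1-s)^M}=\Lambda+o(1).\tag{5}$$

Let $w'_j=w_j$ for $j<J$, and $w'_J=\sum_{j\ge J}w_j$. The storage constraint gives $1-s\le\int_0^1\bar p\le\sum_jw_j\bar p(x_j)$. Hence

$$1\le\sum_{j\le J}w'_jz_j^{1/M}.\tag{6}$$

Using $z_j\le Z$ and $z_J\le Z/J$ in (6), we obtain

$$w'_J\le\frac{1-Z^{-1/M}}{1-J^{-1/M}}\le\frac{\ln\Lambda}{\ln J}+o(1).$$

This proves (a). Condition (b) follows from $\mathbb E\xi_j=1-(1-s)z_j^{1/M}$ and (5). Condition (c) holds because $|C|\le s$ and, by the definition of the clusters,

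$$\mathbb E\Big|\sum_jw_j\xi_j-|C|\Big|\le M^{-1/2}.$$

Next, Hölder's inequality applied to (6) gives

$$\ln Z\ge-(M-1)\ln\sum_{j\le J}(w'_j)^{1+1/(M-1)}=H(\mathbf w')+o(1).$$

The last step uses $\sum_{j\le J}(w'_j)^{1+h}=1-hH(\mathbf w')+O(Jh^2)$, which holds uniformly in $\mathbf w'$ as $h\downarrow0$. Thus the balanced limit from Step 1 satisfies $\sum_{j<J}w_j\ln(1/w_j)\le\ln\Lambda$ for every $J$. Therefore $H^*(s)\le\ln\Lambda<\infty$.

*Step 3: Existence of a minimizer.* Take balanced vectors whose entropies tend to $H^*(s)$, each sorted in nonincreasing order. Then $w_j\le1/j$, so $\sum_{j\ge J}w_j\le H(\mathbf w)/\ln J$. Step 1 and Fatou's lemma give a minimizer.

From now on, $\mathbf w$ is a sorted minimizer, $\boldsymbol\xi$ is as in Definition 1, and $H=H^*(s)$.

*Step 4: Adjusting the inclusion probabilities.* Suppose that a finitely supported vector $\mathbf u$, indexed like $\mathbf w$, satisfies $\sum_ju_j(\xi_j-s)=0$ almost surely. Put $\mathbf v=\mathbf u-(\sum_ju_j)\mathbf w$. For small $h>0$, both $\mathbf w\pm h\mathbf v$ are positive probability vectors, and they are balanced by the same $\boldsymbol\xi$. If $\mathbf v\ne0$, strict concavity shows that one of them has entropy below $H$, which is impossible. Hence $\mathbf u$ is a multiple of $\mathbf w$.

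Let $\mathcal B$ be the support of $(\xi_1,\dots,\xi_J)$, and let $E_J$ be the linear span of $\{\mathbf b-s\mathbf 1:\mathbf b\in\mathcal B\}$. Taking orthogonal complements gives two cases.

- If $\mathbf w$ has exactly $J$ entries, then $E_J=\mathbf w^\perp$.
- If $\mathbf w$ is infinite, then $E_J=\mathbb R^J$ for every $J$.

Fix $\boldsymbol\delta\in E_J$ and write $\boldsymbol\delta=\sum_{\mathbf b}c_{\mathbf b}(\mathbf b-s\mathbf 1)$. Since $\sum_{\mathbf b}\Pr[\mathbf b](\mathbf b-s\mathbf 1)=0$, we may arrange that $\sum_{\mathbf b}c_{\mathbf b}=0$. Let $\nu=M/(1-s)$. For large $M$, the numbers $\Pr[\mathbf b]+c_{\mathbf b}/\nu$ form a distribution on $\mathcal B$ with coordinate means $s+\delta_j/\nu$. We call it the *adjusted law*.

A subfile stored with probability $s+\delta/\nu$ is missed by all $M$ BSs with probability

$$(1-s)^M(1-\delta/M)^M\le(1-s)^Me^{-\delta}.\tag{7}$$

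*Step 5: Achievability for a finite minimizer.* Take $\delta_j=\ln(1/w_j)-H$, so that $\boldsymbol\delta\in\mathbf w^\perp$. Cut the file into subfiles of lengths $w_j$, and select them by the adjusted law. Each BS stores exactly $s$. By (7) and the union bound, the failure probability is at most

$$(1-s)^M\sum_jw_je^H=(1-s)^Me^H .$$

*Step 6: Achievability for an infinite minimizer.* We truncate $\mathbf w$ and let a small multiscale reserve absorb the truncation error.

Fix $\zeta>0$, $\eta\in(0,1/2)$, and an integer $r$ with $3/r\le s\le1-3/r$. Choose $J$ such that $\beta\triangleq\sum_{j>J}w_j\le\eta/r$. Cut the file into subfiles of lengths $(1-\eta)w_j$ for $j\le J$, and a reserve of length

$$\eta'=\eta+(1-\eta)\beta\in[\eta,2\eta].$$

Select the first $J$ subfiles by the adjusted law with $\delta_j=\ln(1/w_j)-H-\zeta$. Since $\ln(1/w_j)$ is nondecreasing in $j$, its weighted average over $j\le J$ is at most $H$. Hence

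$$\sum_{j\le J}w_j\delta_j\le-(1-\beta)\zeta.\tag{8}$$

Every $\mathbf b\in\mathcal B$ satisfies $s-\beta\le\sum_{j\le J}w_jb_j\le s$. Write the space left after selecting $\mathbf b$ as

$$\eta'\sigma_{\mathbf b}=s-(1-\eta)\sum_{j\le J}w_jb_j .$$

Both $\eta'\sigma_{\mathbf b}$ and $\eta's$ lie in $[\eta s,\ \eta s+(1-\eta)\beta]$. Thus $|\sigma_{\mathbf b}-s|\le\beta/\eta\le1/r$, and so $\sigma_{\mathbf b}\in[2/r,\,1-2/r]$. Under the adjusted law, (8) and $1-\eta'=(1-\eta)(1-\beta)$ give

$$\nu(\mathbb E\sigma_{\mathbf b}-s)\ge\frac{(1-\eta')\zeta}{\eta'}\ge\frac{(1-2\eta)\zeta}{2\eta}.\tag{9}$$

Given $\mathbf b$, select from the reserve by Lemma 2 with $\sigma=\sigma_{\mathbf b}$ and $\epsilon=(\ln2)/\nu$. The hypotheses hold for large $M$, because $L\epsilon\to0$. The partition of the reserve does not depend on $\mathbf b$, and the total storage is at most $s$.

The last interval of the reserve is always stored. Each level-$i$ interval is stored with probability $\mathbb E\sigma_{\mathbf b}+(i-3)\epsilon$. Since $r\sum_{i\ge1}2^{3-i}=8r$, (7), (9) and the union bound give

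$$\limsup_{M\to\infty}\frac{F^*(s,M)}{(1-s)^M}\le e^{H+\zeta}+8r\exp\Big(-\frac{(1-2\eta)\zeta}{2\eta}\Big).$$

Letting $\eta\to0$ and then $\zeta\to0$ gives the upper bound $e^H$. Together with Step 2, this proves the theorem. ∎

## Appendix F: Proof of Lemma 3

Replacing each $\xi_j$ by $1-\xi_j$ proves the symmetry, so assume that $s=1/k\le1/2$. For a balanced $\mathbf w$, put $v_j=kw_j$. Every part is selected with positive probability, so $v_j\le1$. Moreover,

$$H(\mathbf w)=\ln k+\frac1k\sum_jv_j\ln\frac1{v_j}\ge\ln k .$$

If $\theta=0$, then $k$ equal parts attain this bound.

Let $\theta>0$, and call part $j$ *large* if $v_j>1/2$. Two large parts are never selected together, and each is selected with probability $1/k$. Hence their number $b$ is at most $m$.

Let $\Sigma$ be the sum of $v_j$ over the other parts. Then $\sum_{\text{large}}(1-v_j)=\Sigma-(k-b)\ge0$. By concavity, $v\ln(1/v)\ge\min\{v,1-v\}\ln2$ on $[0,1]$. Therefore

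$$\sum_jv_j\ln\frac1{v_j}\ge\big(2\Sigma-(k-b)\big)\ln2 .$$

(i) If $b\le m-1$, then $2\Sigma-(k-b)\ge k-b\ge1+\theta$.

(ii) If $b=m$, then with probability $\theta/k>0$ no large part is selected. The other parts must then fill the whole budget, so $\Sigma\ge1$ and $2\Sigma-(k-b)\ge2-\theta$.

This proves the lower bound on $e^{H^*(s)}$. That bound exceeds $k+\ln2$, because $e^y\ge1+y$ and $\min\{1+\theta,2-\theta\}>1$. The upper bound follows from Theorems 3 and 4.

For $\theta=1/2$, take $m-1$ parts with $v_j=1$ and three parts with $v_j=1/2$. Select each long part alone with probability $1/k$, and each pair of short parts with probability $1/(2k)$. This vector is balanced, and its entropy is $\ln k+\frac3{2k}\ln2$. ∎

## References

[1] D. Jiang and Y. Cui, "Partition-based caching in large-scale SIC-enabled wireless networks," arXiv:1610.09526.

[2] E. Altman, K. Avrachenkov, and J. Goseling, "Coding for caches in the plane," arXiv:1309.0604.

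[3] Z. Chen, J. Lee, T. Q. S. Quek, and M. Kountouris, "Cooperative caching and transmission design in cluster-centric small cell networks," arXiv:1601.00321.

[4] X. Xu and M. Tao, "Modeling, analysis, and optimization of coded caching in small-cell networks," arXiv:1703.10558.

[5] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," in *Proc. IEEE ICC*, 2015.

[6] X. Zhang and M. Haenggi, "The performance of successive interference cancellation in random wireless networks," arXiv:1402.1557.

[7] M. Wildemeersch, T. Q. S. Quek, M. Kountouris, A. Rabbachin, and C. H. Slump, "Successive interference cancellation in heterogeneous networks," *IEEE Trans. Commun.*, vol. 62, 2014.

[8] P. Erdős and A. Rényi, "On a classical problem of probability theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 6, 1961.

[9] V. Falgas-Ravry, J. Larsson, and K. Markström, "Speed and concentration of the covering time for structured coupon collectors," arXiv:1601.04455.

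[10] N. I. Zderzhikov and D. A. Shabanov, "Extremal distributions for $(a:b)$-cuts in hypergraphs and the coupon collector's problem with group drawings," arXiv:2611.38970.

[11] J. Cutler and A. J. Radcliffe, "Counting dominating sets and related structures in graphs," arXiv:1503.00998.

[12] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.

[13] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.
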